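# An Approximation Scheme for a Fixed Number of Joint Chance Constraints with Quasi-Convex Uncertainty and Known Mean and Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract** Yang and Xu proved that a single chance constraint with known mean and covariance is equivalent to a convex robust constraint, provided that the constraint function is concave in the decision and quasi-convex in the uncertainty. We extend their theorem to $m$ continuous functions of this kind that must be non-negative simultaneously, over a compact convex decision set. The joint constraint is equivalent to a robust constraint over an adjustable ellipsoid. Although it is non-convex, at most $(3m/\eta)^{m(m-1)/2}m^{8m/\eta}$ convex robust problems suffice to find a decision of risk at most $\epsilon$, or to show that none has risk at most $(1-\eta)\epsilon$. This count does not depend on the dimensions, on $\epsilon$ or on the data. Under oracle and Lipschitz assumptions it yields, for fixed $m$ and $\eta$, a polynomial-time algorithm with an additive tolerance. The exact problem is NP-hard for two bi-affine constraints and one scalar uncertainty. For $m\ge3$ and small $\epsilon\le\eta$, a deterministic method that sees the decision set only through robust problems needs $2^{\Omega(m/\eta)}$ of them in the worst case.

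**Keywords** Robust optimization · Joint chance constraints · Approximation schemes

## 1 Introduction

A distributionally robust chance constraint (DRCC) asks that an uncertain inequality hold with probability at least $1-\epsilon$ under every distribution in a family. We consider the family $(0,\Sigma)$ of all distributions with mean zero and covariance $\Sigma\succ0$. For a bilinear inequality, the DRCC is a second-order cone constraint (Calafiore and El Ghaoui [4]). Yang and Xu [18, Theorem 1] showed more generally that, if $f(x,\cdot)$ is continuous and quasi-convex,
$$\inf_{\delta\sim(0,\Sigma)}\mathbb P[f(x,\delta)\ge0]\ge1-\epsilon\iff f(x,y)\ge0\ \text{ whenever }\ y^\top\Sigma^{-1}y\le\frac{1-\epsilon}{\epsilon}.\tag{1}$$
When $f$ is also concave in $x$, they deduced polynomial solvability, given super-gradients in $x$ and a routine that minimizes $f(x,\cdot)$ over this ellipsoid [18, Theorem 2].

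Many systems fail as soon as one of several requirements fails. This leads to the joint DRCC
$$\inf_{\delta\sim(0,\Sigma)}\mathbb P[f_i(x,\delta)\ge0,\ i=1,\dots,m]\ge1-\epsilon.\tag{2}$$
Equivalence (1) does not apply here, because a minimum of quasi-convex functions need not be quasi-convex.

Earlier work on (2), surveyed in [8], is mainly of two kinds. The first gives safe approximations. Bonferroni's inequality, used in [18, Section 6], can lose a factor $m$ in the risk, and Xie, Ahmed and Jiang [17] study how to optimize its risk allocation. The worst-case CVaR approximation of Chen *et al.* [5] and Zymler *et al.* [19] depends on scaling parameters. In the setting of [19] it is exact for the best parameters, but choosing them is a non-convex problem, treated by local search.

The second kind isolates convex cases. Hanasusanto *et al.* [6] require deterministic coefficients of the decisions, a conic support and a positively homogeneous dispersion measure, and they prove hardness when these conditions are relaxed. Xie and Ahmed [16] give further sufficient conditions. Recently, Tian and Zeng [14] proposed a general primal decomposition method that also covers chance constraints. We know of no earlier polynomial-time method that loses an arbitrarily small fraction of the risk for the function class of [18], even when $m=2$.

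Our first contribution, in Section 3.1, extends (1) to every $m$. The ellipsoid becomes adjustable, subject to a bound on the sum of the $m$ largest eigenvalues of its matrix.

Our second and main contribution, in Sections 3.2 and 3.3, is a global search for this ellipsoid. If a fraction $\eta$ of the risk may be given up, the number of ellipsoids examined depends only on $m$ and $\eta$. Under oracle and Lipschitz assumptions, the tractability theorem of [18] therefore extends to any fixed number of joint constraints, as an approximation scheme. For $m=1$ the search examines only the ellipsoid in (1) and gives up nothing. Section 4 treats joint envelope constraints whose risk levels are bounded away from zero.

Finally, Section 5 shows that the form of this result is forced. Exact solution is NP-hard for $m=2$. For fixed $m\ge3$, our count $2^{O(1/\eta)}$ is optimal, up to the constant in the exponent, among deterministic reductions to robust problems whose count depends only on $m$ and $\eta$. In our oracle model, no deterministic algorithm is polynomial in $1/\eta$, even for $m=2$.

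The proofs adapt several known ideas. Quadratic certificates for moment bounds are classical [10, 15]. Replacing an uncertainty set by one scenario is the "primal worst equals dual best" principle [2], which we obtain from Sion's theorem [13] and make algorithmic with Komiya's connectedness argument [7]. Our update is the perceptron variant of Li and Long [9]. Branching to a dimension-free depth is familiar from core-set algorithms [1].

**Notation.** We write $|\cdot|$ for the Euclidean norm, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm. For $W\succeq0$, the Ky Fan norm $\|W\|_{(m)}$ is the sum of the $m$ largest eigenvalues, or of all of them if there are fewer. Decisions lie in $\mathbb R^n$ and uncertainties in $\mathbb R^k$. Fix a square matrix $S$ with $S^\top S=\Sigma^{-1}$, and put $\hat y=(1,Sy)\in\mathbb R^{k+1}$. Then $\delta\sim(0,\Sigma)$ means exactly that $\mathbb E[\hat\delta\hat\delta^\top]=I$. For $W\succeq0$, let
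$$\mathcal E(W)=\{y\in\mathbb R^k:\hat y^\top W\hat y\le1\}.$$

## 2 Formulation and Motivating Examples

Throughout, $\epsilon,\eta\in(0,1)$, and target values are absorbed into the functions $f_i$. We work under the following assumption.

**Assumption 1** *The set $\Psi\subset\mathbb R^n$ is compact and convex. Each $f_i:\Psi\times\mathbb R^k\to\mathbb R$ is continuous, concave in its first argument and quasi-convex in its second.*

The failure sets $T_i(x)=\{y:f_i(x,y)<0\}$ are then open and convex. Let $T(x)$ be their union, and define the *risk* of $x$ by
$$R(x)=\sup_{\delta\sim(0,\Sigma)}\mathbb P[\delta\in T(x)].$$
Constraint (2) reads $R(x)\le\epsilon$. For a cost vector $c$, put
$$\operatorname{opt}(\epsilon)=\inf\{c^\top x:x\in\Psi,\ R(x)\le\epsilon\}.$$

The **gap problem** is to find $x\in\Psi$ with $R(x)\le\epsilon$, or to conclude correctly that $R>(1-\eta)\epsilon$ on $\Psi$. Note that a returned decision satisfies (2) exactly.

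**Example 1: Meeting several liabilities.** A portfolio $x\ge0$ must be worth at least $\ell_i$ at each of $m$ dates. With log-returns $\mu_{ij}+\delta_{ij}$, we obtain $f_i=\sum_jx_j\exp(\mu_{ij}+\delta_{ij})-\ell_i$. The uncertainty is non-linear and multiplies the decisions.

**Example 2: Saturating demands.** Concave capacities $g_i(x)$ must cover demands $\sigma_i(h_i(\delta))$, where $h_i$ is concave and $\sigma_i$ is continuous and non-decreasing, for instance logistic. Then $f_i=g_i(x)-\sigma_i(h_i(\delta))$ is quasi-convex in $\delta$, but in general not convex.

## 3 The Joint Chance Constraint Case

### 3.1 Equivalence to Robust Optimization

We start with moment duality, in a form that records the number of convex pieces of the failure set.

**Lemma 1** *Fix $x\in\Psi$.*

*(a) If $W\succeq0$ and $\hat y^\top W\hat y\ge1$ on $T(x)$, then $R(x)\le\|W\|_{(m)}$.*

*(b) If finitely many $y_j\in T(x)$ and $p_j\ge0$ satisfy $\sum_jp_j\hat y_j\hat y_j^\top\preceq I$, then $R(x)\ge\sum_jp_j$.*

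*(c) There are $L\in\mathbb R^{(k+1)\times m}$ and $v_1,\dots,v_m\in\mathbb R^m$ with $\|L\|^2\le R(x)$ and $|v_i|\le1$, such that $\hat y^\top Lv_i\ge1$ for all $i$ and all $y\in T_i(x)$.*

*Proof* (a) Let $\delta\sim(0,\Sigma)$. Partition the event $\{\delta\in T(x)\}$ into events $E_i\subseteq\{\delta\in T_i(x)\}$, and discard those of probability zero. Put $p_i=\mathbb P[E_i]$ and $y_i=\mathbb E[\delta\mid E_i]$. By convexity, $y_i$ lies in the closure of $T_i(x)$, so $\hat y_i^\top W\hat y_i\ge1$.

Jensen's inequality gives $M:=\sum_ip_i\hat y_i\hat y_i^\top\preceq I$. Hence $M\preceq\Pi$, where $\Pi$ is the orthogonal projector onto the range of $M$ and has rank at most $m$. Therefore
$$\sum_ip_i\le\langle W,M\rangle\le\langle W,\Pi\rangle\le\|W\|_{(m)}.$$

(b) For $0<\lambda<1$, the matrix $H=I-\lambda\sum_jp_j\hat y_j\hat y_j^\top$ is positive definite. Its first diagonal entry is $h=1-\lambda\sum_jp_j$. By the Schur complement, $H/h=\mathbb E[\hat\xi\hat\xi^\top]$ for some Gaussian vector $\xi$. The mixture that gives weight $\lambda p_j$ to $y_j$ and weight $h$ to $\xi$ belongs to $(0,\Sigma)$. Now let $\lambda\uparrow1$.

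(c) For a finite non-empty set $Y\subseteq T(x)$, consider the dual semidefinite programs
$$\min\{\operatorname{tr}Q:Q\succeq0,\ \hat y^\top Q\hat y\ge1\ \forall y\in Y\},\qquad\max\Big\{\sum_{y\in Y}p_y:p\ge0,\ \sum_{y\in Y}p_y\hat y\hat y^\top\preceq I\Big\}.$$
Both are strictly feasible, so their values are equal and attained. By (b), the common value is at most $R(x)$. The set $\{Q\succeq0:\operatorname{tr}Q\le R(x)\}$ is compact, so it contains one matrix $Q$ with $\hat y^\top Q\hat y\ge1$ on all of $T(x)$.

The convex set $\{Q^{1/2}\hat y:y\in T_i(x)\}$ misses the open unit ball. Hence some unit vector $u_i$ satisfies $u_i^\top Q^{1/2}\hat y\ge1$ on $T_i(x)$. Let $B$ be a $(k+1)\times m$ matrix whose non-zero columns form an orthonormal basis of the span of the $u_i$. Take $L=Q^{1/2}B$ and $v_i=B^\top u_i$. Then $Lv_i=Q^{1/2}u_i$ and $\|L\|^2\le\operatorname{tr}Q$. $\square$

**Theorem 1** *A point $x\in\Psi$ satisfies (2) if and only if there is $W\succeq0$ with $\|W\|_{(m)}\le\epsilon$ such that*
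$$f_i(x,y)\ge0\qquad\forall y\in\mathcal E(W),\ i=1,\dots,m.$$

*Proof* Sufficiency is Lemma 1(a). For necessity, take $W=LL^\top$ from Lemma 1(c). Every $f_i(x,\cdot)$ is non-negative on $\{y:\hat y^\top W\hat y<1\}$. This set contains $0$ because $\operatorname{tr}W<1$. By convexity of the quadratic, its closure is $\mathcal E(W)$, and continuity completes the proof. $\square$

This argument uses only continuity and quasi-convexity in $y$. When $m=1$, the condition on $W$ is $W\preceq\epsilon I$. The smallest admissible set is then $\mathcal E(\epsilon I)$, and we recover (1). When $m\ge2$ there is no smallest admissible set, so $W$ must be searched for.

### 3.2 Reduction to a Bounded Number of Robust Problems

Our search learns from robust problems that turn out to be infeasible. We use Sion's theorem [13] in the following form. If $K$ and $U$ are non-empty compact convex sets, and $f$ is continuous on $K\times U$, quasi-concave in its first argument and quasi-convex in its second, then $\max_K\min_Uf=\min_U\max_Kf$.

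**Lemma 2** *Let $U_1,\dots,U_m\subset\mathbb R^k$ be non-empty, compact and convex. Exactly one of the following holds.*

*(A) Some $x\in\Psi$ satisfies $f_i(x,y)\ge0$ for all $i$ and all $y\in U_i$.*

*(B) There are $y_i\in U_i$ such that no $x\in\Psi$ satisfies $f_i(x,y_i)\ge0$ for all $i$.*

*Proof* The alternatives are clearly exclusive. Suppose that (A) fails. Let $K$ be the compact convex set of points of $\Psi$ that satisfy the constraints in (A) for all $i\ne1$. If $K$ is empty, choose any $y_1\in U_1$. Otherwise $\max_K\min_{U_1}f_1<0$, and Sion's theorem gives $y_1\in U_1$ with $f_1(\cdot,y_1)<0$ on $K$. In both cases, (A) still fails after $U_1$ is replaced by $\{y_1\}$. Repeat this for $i=2,\dots,m$. $\square$

A **robust test** takes the sets $U_i$ and returns either a point as in (A) or *blocking scenarios* as in (B). It thus solves one convex robust feasibility problem, with a certificate in the infeasible case. Appendix A implements it up to a tolerance.

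The next lemma restricts the vectors $v_i$ of Lemma 1(c) to a finite list. Once they are fixed, the conditions $\hat y^\top Lv_i\ge1$ are linear in $L$.

**Lemma 3** *Let $m\ge2$. There is an explicit set $\mathcal V$ of at most $(3m/\eta)^{m(m-1)/2}$ matrices of size $m\times m$ with unit columns, depending only on $m$ and $\eta$, with the following property. If $R(x^*)\le(1-\eta)\epsilon$, then there are $[v_1,\dots,v_m]\in\mathcal V$ and $L^*$ such that*
$$\|L^*\|^2\le(1-\eta/2)\epsilon,\qquad\hat y^\top L^*v_i\ge1\quad\forall y\in T_i(x^*),\ \forall i.\tag{3}$$

*Proof* Let $G=\lceil(m-1)/\eta\rceil$. For each positive semidefinite $m\times m$ matrix $C$ with unit diagonal and entries in $G^{-1}\mathbb Z$, put into $\mathcal V$ one matrix $V$ with $V^\top V=C$. The count follows from $2G+1\le3m/\eta$.

Let $L_0$ and $V_0$ be the matrix and the array of vectors that Lemma 1(c) gives for $x^*$. Form $C$ by rounding the off-diagonal entries of $(1-\eta/2)V_0^\top V_0$ symmetrically to the nearest multiple of $1/G$, and setting the diagonal to one. The difference $C-(1-\eta/2)V_0^\top V_0$ has diagonal entries at least $\eta/2$. Its other entries have modulus at most $1/(2G)$. It is therefore diagonally dominant, and hence positive semidefinite.

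So $C=V^\top V$ for some $V\in\mathcal V$, and $|V_0z|^2\le|Vz|^2/(1-\eta/2)$ for all $z$. It follows that $V_0=AV$ for a matrix $A$ of operator norm at most $(1-\eta/2)^{-1/2}$. Take $L^*=L_0A$. Then $L^*V=L_0V_0$, and the norm bound follows from $1-\eta\le(1-\eta/2)^2$. $\square$

We can now state the main result.

**Theorem 2** *Under Assumption 1, the gap problem can be solved with at most*
$$N(m,\eta)=(3m/\eta)^{m(m-1)/2}\,m^{8m/\eta}$$
*robust tests, in each of which $U_1=\dots=U_m$ is an ellipsoid. For $m=1$, a single test decides exactly whether (2) is feasible over $\Psi$.*

*Proof* For $m=1$, test $\mathcal E(\epsilon I)$. Let $m\ge2$. For $L\in\mathbb R^{(k+1)\times m}$ with $\|L\|^2<\epsilon$, define
$$g=g(L)=1-\frac{\|L\|^2}{\epsilon},\qquad\tau=\frac{\epsilon g(1+g)}{2m},\qquad W(L)=\Big(1+\frac g2\Big)LL^\top+\tau I.$$
Then
$$\|W(L)\|_{(m)}\le(1+g/2)(1-g)\epsilon+m\tau=\epsilon.\tag{4}$$
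The term $\tau I$ costs at most $m\tau$, whatever the dimension. Since $0\prec W(L)\preceq\epsilon I$, the set $\mathcal E(W(L))$ is a compact ellipsoid containing $0$.

*The search.* For each $[v_1,\dots,v_m]\in\mathcal V$ we explore a tree whose nodes are matrices, with root $L=0$. At a node $L$, we do the following.

1. Run the robust test on $\mathcal E(W(L))$. If it returns a point, output that point and stop.
2. Otherwise, let $y_1,\dots,y_m$ be the blocking scenarios. For each $i$, put
$$H_i=\{X:\langle L,X-L\rangle\ge0,\ \hat y_i^\top Xv_i\ge1\}.$$
If $H_i$ is non-empty, let $L_i$ be its element of least norm. Make $L_i$ a child of $L$ if $\|L_i\|^2\le(1-\eta/2)\epsilon$.

By (4) and Theorem 1, any output satisfies (2).

*The trees are shallow.* Let $L_i$ be a child of $L$, and put $s=|L^\top\hat y_i|$. Since $y_i\in\mathcal E(W(L))$,
$$(1+g/2)s^2+\tau|\hat y_i|^2\le1=(s+(1-s))^2\le(1+g/2)s^2+(1+2/g)(1-s)^2.$$
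Thus $s<1$ and $\tau|\hat y_i|^2\le(1+2/g)(1-s)^2$. Since $L_i\in H_i$ and $|v_i|=1$, we also have
$$1-s\le\hat y_i^\top(L_i-L)v_i\le|\hat y_i|\,\|L_i-L\|.$$
Combining these bounds with $\langle L,L_i-L\rangle\ge0$ gives
$$\|L_i\|^2-\|L\|^2\ge\|L_i-L\|^2\ge\frac{\tau g}{2+g}\ge\frac{\epsilon g^2}{4m}.$$
So $g(L_i)\le g-g^2/(4m)$, which implies $1/g(L_i)\ge1/g+1/(4m)$.

Now $1/g=1$ at the root, and $1/g\le2/\eta$ at every node. The depth is therefore at most $8m/\eta-4m$. Each tree has at most $m^{8m/\eta}$ nodes, which gives the stated count.

*The search is complete.* Suppose that $x^*\in\Psi$ has $R(x^*)\le(1-\eta)\epsilon$. Consider the tree and the matrix $L^*$ given by Lemma 3. Call a node *good* if $\langle L,L^*-L\rangle\ge0$. The root is good.

Suppose that the test at a good node returns blocking scenarios. Then $y_i\in T_i(x^*)$ for some $i$, so $L^*\in H_i$ by (3). Consequently $\|L_i\|\le\|L^*\|$, and $L_i$ is a child. The optimality condition for $L_i$ gives $\langle L_i,L^*-L_i\rangle\ge0$, so this child is good.

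Since the tree is finite, some test must return a point. Hence, if no test does, we may conclude that $R>(1-\eta)\epsilon$ on $\Psi$. $\square$

At the root, $W=(\epsilon/m)I$. The first test is therefore the Bonferroni approximation with equal allocation, and the rest of the search reduces its factor $m$ to $1/(1-\eta)$.

### 3.3 Tractability of Joint DRCC

We count oracle calls and exact real arithmetic operations, including square roots.

**Assumption 2** *Numbers $D,\Lambda\ge2$ are given, and the following hold.*

1. *The set $\Psi$ has a separation oracle, lies in the ball of radius $D$ about the origin, and contains a ball of radius $1/D$.*
2. *One oracle returns $f_i(x,y)$ and a super-gradient in $x$. Another returns a minimizer of $f_i(x,\cdot)$ over a given ellipsoid.*
3. *The set $\Omega=\{y:y^\top\Sigma^{-1}y\le4m/(\epsilon\eta)\}$ lies in the ball of radius $D$ about the origin. Each $f_i$ is $\Lambda$-Lipschitz in each argument on $\Psi\times\Omega$, and $|c|\le\Lambda$.*

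The oracles are those of [18, Theorem 2], except that the ellipsoid may vary when $m\ge2$.

**Theorem 3** *Let Assumptions 1 and 2 hold, and let $\gamma\in(0,1)$. Using*
$$N(m,\eta)\cdot\operatorname{poly}\big(n,k,m,\log(\Lambda D/\gamma)\big)$$
*operations and oracle calls, one can either conclude correctly that $\operatorname{opt}((1-\eta)\epsilon)=+\infty$, or find $x\in\Psi$ with*
$$\inf_{\delta\sim(0,\Sigma)}\mathbb P[f_i(x,\delta)\ge-\gamma\ \ \forall i]\ge1-\epsilon,\qquad c^\top x\le\operatorname{opt}((1-\eta)\epsilon)+\gamma.$$
*The degree of the polynomial is an absolute constant. For $m=1$, the factor $1-\eta$ can be deleted.*

*Proof* See Appendix A. $\square$

## 4 Joint Probabilistic Envelope Constraint

Let $R_s(x)$ be the risk defined by the functions $f_i+s$. The joint probabilistic envelope constraint of [18] is
$$R_s(x)\le\epsilon(s)\qquad\forall s\ge0,\tag{5}$$
where $\epsilon(\cdot)$ is non-increasing and right-continuous. Yang and Xu give safe approximations of (5). Our search gives one whose loss can be prescribed.

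**Corollary 1** *Let Assumption 1 hold with $m\ge2$, and let $0<\underline\epsilon\le\epsilon(s)<1$ for all $s$. With a number of robust tests bounded in terms of $m$, $\eta$ and $\underline\epsilon$ alone, applied to shifted copies of the $f_i$, one can either find $x\in\Psi$ satisfying (5), or conclude correctly that no $x\in\Psi$ satisfies (5) with $(1-\eta)^2\epsilon(s)$ in place of $\epsilon(s)$.*

*Proof* Put $\epsilon_j=(1-\eta)^j\epsilon(0)$ and $s_j=\min\{s\ge0:\epsilon(s)\le\epsilon_{j-1}\}$. This minimum exists exactly for $j=1,\dots,J$, with some $J\le1+\eta^{-1}\ln(1/\underline\epsilon)$.

If $\epsilon_j<\epsilon(s)\le\epsilon_{j-1}$, then $s\ge s_j$ and $R_s\le R_{s_j}$. So the $J$ constraints $R_{s_j}(x)\le\epsilon_j$ imply (5). Conversely, the tightened envelope implies $R_{s_j}(x)\le(1-\eta)\epsilon_j$ for every $j$.

Run the search of Theorem 2 once for each element of $\mathcal V^J$, with nodes $(L^1,\dots,L^J)$. The test pairs $f_i+s_j$ with the ellipsoid built from $L^j$ and $\epsilon_j$. The child indexed by $(i,j)$ updates $L^j$ only. Along any path, each $L^j$ is updated at most $8m/\eta-4m$ times. The completeness argument is unchanged if a node is called good when all its components are. At most $|\mathcal V|^J(mJ)^{8mJ/\eta}$ tests are used. $\square$

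## 5 Limits of Tractability

We first show that the exact tractability of [18] ends at one constraint, unless P = NP.

**Theorem 4** *Fix a rational $\epsilon\in(0,1)$. Deciding whether some $x\in\Psi$ satisfies (2) is NP-hard, even if $m=2$, $k=1$, both functions are bi-affine with rational coefficients, and $\Psi$ is a rational polytope. The same holds for the gap problem when $\eta$ is given in binary.*

The next result concerns the count in Theorem 2.

**Theorem 5** *There is an absolute constant $c_0>0$ with the following property. For $m\ge3$ and $0<\epsilon\le\eta\le c_0$, there are bi-affine functions $f_1,\dots,f_m$ such that every deterministic algorithm that accesses $\Psi$ only through robust tests, and solves the gap problem for every polytope $\Psi$, needs at least $2^{c_0m/\eta}$ tests in the worst case.*

For fixed $m\ge3$, the best count that depends only on $m$ and $\eta$ is therefore $2^{\Theta(1/\eta)}$ as $\eta\downarrow0$. For $\eta\le\min(c_0,1/m)$ we have $\log N(m,\eta)=O(m\log m/\eta)$, so the two exponents differ by a factor $O(\log m)$.

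The instances of Theorem 5 have large dimension. A second construction shows that polynomial dependence on $1/\eta$ is impossible even in moderate dimension.

**Theorem 6** *Fix $\epsilon\in(0,1)$, and let $m=2$, $n=1$ and $\gamma=1/8$. For all small $\eta$, there is a family of instances satisfying Assumptions 1 and 2, with $k$ and $\log(\Lambda D)$ polynomial in $1/\eta$, on which every deterministic algorithm with the output guarantee of Theorem 3 needs $2^{\Omega(1/\sqrt\eta)}$ oracle calls in the worst case.*

The three proofs are in Appendix B. The functions in Theorem 6 are not convex in $\delta$, so our results leave room for better data-dependent bounds in the convex case.

## 6 Conclusion

The link found by Yang and Xu between chance constraints and robust optimization persists for joint constraints, once the ellipsoid is allowed to adapt. For continuous concave–quasiconvex functions on a compact convex decision set, and up to a fraction $\eta$ of the risk, a suitable ellipsoid is found after a number of trials that depends only on $m$ and $\eta$. This is a worst-case complexity result. The bound is large, and we have not studied the practical speed of the search.

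## Appendices

### A Proof of Theorem 3

We use the standard guarantee for the ellipsoid method [3, Chapter 5]. Let $G$ be concave and $\Lambda$-Lipschitz on $\Psi$, and let $\xi\in(0,1)$. The method is deterministic and runs for $O(n^2\log(\Lambda D/\xi))$ steps of polynomial cost. It uses only the separation oracle and values and super-gradients of $G$ at points of $\Psi$. The best of these points is within $\xi$ of the maximum of $G$.

Every ellipsoid $U$ in the search lies in $\Omega$, because $\tau\ge\epsilon\eta/(4m)$. Fix a cost level $v$. We implement an approximate test that returns one of the following.

- (A′) A point $x\in\Psi$ with $c^\top x\le v+\gamma/2$ and $f_i(x,\cdot)\ge-\gamma/2$ on $U$ for all $i$.
- (B′) Scenarios $y_i\in U$ that are blocking for the set $\{x\in\Psi:c^\top x\le v\}$.

*Step 1: finitely many scenarios.* Maximize
$$G(x)=\min\Big\{v-c^\top x,\ \min_i\min_{y\in U}f_i(x,y)\Big\}$$
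to accuracy $\gamma/4$, using super-gradients of active terms. If the best value is at least $-\gamma/2$, we have (A′).

Otherwise, let $Y_i\subset U$ be the set of minimizers returned for $f_i$ during the run. Define $G_Y$ like $G$, with $Y_i$ in place of $U$. All values and super-gradients used in the run are also valid for $G_Y$. The guarantee therefore applies to $G_Y$, and $\max_\Psi G_Y<-\gamma/4$.

*Step 2: merging two scenarios.* Suppose that $\max_\Psi G_Y\le b$ for a known number $b$. Take distinct $y^0,y^1\in Y_i$, and write $G_Y=\min\{h,f_i(\cdot,y^0),f_i(\cdot,y^1)\}$, where $h$ is the minimum of the other terms. Given $\xi$, we find $y^\theta=(1-\theta)y^0+\theta y^1$ with $\theta\in[0,1]$ such that
$$\max_\Psi\min\{h,f_i(\cdot,y^\theta)\}\le b+\xi.\tag{6}$$

The sets $C_\theta=\{x\in\Psi:h(x)>b,\ f_i(x,y^\theta)>b\}$ are convex and relatively open, and $C_0\cap C_1=\emptyset$. Quasi-convexity gives $C_\theta\subseteq C_0\cup C_1$. Being connected, each $C_\theta$ lies in $C_0$ or in $C_1$.

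Maintain an interval $[\theta_0,\theta_1]$ with $C_{\theta_0}\subseteq C_0$ and $C_{\theta_1}\subseteq C_1$, starting from $[0,1]$. At its midpoint $\theta$, solve the maximization in (6) to accuracy $\xi/2$, obtaining a point $x^\theta$. There are two cases.

- If the value at $x^\theta$ is at most $b+\xi/2$, then (6) holds and we stop.
- Otherwise $x^\theta\in C_\theta$. Evaluating $f_i(x^\theta,y^0)$ tells us which of $C_0,C_1$ contains $C_\theta$, and we halve the interval.

Once $2\Lambda D(\theta_1-\theta_0)\le\xi/2$, the second case is impossible. Indeed, the Lipschitz bound would put $x^\theta$ in both $C_{\theta_0}$ and $C_{\theta_1}$. So $O(\log(\Lambda D/\xi))$ halvings suffice.

Take $\xi=\gamma/(4\sum_i|Y_i|)$, computed from the initial sets, and start with $b=-\gamma/4$. Repeatedly replace two scenarios by one, increasing $b$ by $\xi$ each time. When every $Y_i$ is a singleton we still have $b<0$, which is (B′).

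*Step 3: optimization.* Run the search of Theorem 2 with this test. Its depth and completeness arguments use only the blocking scenarios. Thus it returns a point as in (A′) whenever $v>v^*:=\operatorname{opt}((1-\eta)\epsilon)$. That point satisfies the required chance constraint, by (4) and Theorem 1 applied to $f_i+\gamma$. Each update is a projection onto two half-spaces, and each candidate for $\mathcal V$ needs one Cholesky factorization.

If the search fails for $v=\Lambda D+1$, then $v^*=+\infty$. Otherwise, bisect $[-\Lambda D,\Lambda D+1]$, keeping a lower end that is at most $v^*$ and an upper end at which the search succeeds. Stop when the length is at most $\gamma/2$. The point found at the upper end costs at most $v^*+\gamma$.

For $m=1$, use only $U=\mathcal E(\epsilon I)$. By (1), this test succeeds whenever $v>\operatorname{opt}(\epsilon)$. $\square$

### B Proofs of Results in Section 5

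#### B.1 Proof of Theorem 4

We reduce from 3-SAT. As in [11, 12], we first express integrality through one non-convex quadratic inequality.

Given a formula in $\nu$ variables, let $\Psi$ consist of all $z_j,t_j,s_j,w_j\in[0,1]$, $1\le j\le\nu$, such that, with $t_0=s_0=0$,
$$4t_j=t_{j-1}+3z_j,\qquad16s_j=s_{j-1}+6w_j+9z_j,\qquad w_j\ge z_j+t_{j-1}-1,$$
and such that the literal values ($z_j$ or $1-z_j$) of each clause sum to at least one. Put $t=t_\nu$, $s=s_\nu$ and $\omega=16^{-\nu}/3$.

A satisfying assignment, with $w_j=z_jt_{j-1}$, gives a point of $\Psi$ with $s=t^2$.

At any point of $\Psi$, the quantity $w_j-z_jt_{j-1}$ is at least $-z_jt_{j-1}$ and at least $-(1-z_j)(1-t_{j-1})$. Averaging these bounds with weights $1-z_j$ and $z_j$ shows that it is at least $-z_j(1-z_j)$. Hence
$$16(s_j-t_j^2)\ge s_{j-1}-t_{j-1}^2+3z_j(1-z_j).$$
If the formula is unsatisfiable, some $z_j$ lies in $[1/3,2/3]$, since otherwise rounding would satisfy every clause. In that case $s-t^2\ge2\omega$ throughout $\Psi$.

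Let $\Sigma=\epsilon$ and $\kappa=1+1/\epsilon$. For small $\rho>0$, define
$$f_1=1+\rho t-\rho^2(s-\omega)-y,\qquad f_2=(1+\kappa\rho t)(1+y)-\rho t.$$
Both are non-negative exactly on an interval $[\mu-h,\mu+h]$, where
$$\mu=\rho t+O(\rho^2),\qquad h=1+\tfrac12\rho^2(\kappa t^2-s+\omega)+O(\rho^3).$$
The implied constants depend only on $\epsilon$.

Markov's inequality gives $R\le(\epsilon+\mu^2)/h^2$. For small $\rho$, the usual three-point distribution shows that equality holds. Namely, for $h'>h$ close to $h$, put masses $\frac12[(\epsilon+\mu^2)/h'^2\mp\mu/h']$ at $\mu\pm h'$ and the remaining mass at $\mu$, and let $h'\downarrow h$. Therefore
$$R/\epsilon=1+\rho^2(s-t^2-\omega)+O(\rho^3).$$

Choose $\rho=c_\epsilon\omega$ with a sufficiently small rational constant $c_\epsilon>0$, and put $\eta=\rho^2\omega/2$. A satisfiable formula gives a point with $R\le(1-\eta)\epsilon$. An unsatisfiable one gives $R>\epsilon$ on $\Psi$. All data have polynomial length. $\square$

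#### B.2 Proof of Theorem 5

In the remaining proofs $\Sigma=I$. We use the following consequence of Lemma 1(b).

**Lemma 4** *Suppose that finitely many $y_j\in T(x)$ and $p_j\ge0$ satisfy $\sum_jp_jy_jy_j^\top\preceq I$. If $\phi:=\sum_jp_j>\epsilon/(1-\epsilon)$, then $R(x)>\epsilon$.*

*Proof* For all $\xi_0\in\mathbb R$ and $\xi\in\mathbb R^k$,
$$\sum_jp_j(\xi_0+\xi^\top y_j)^2\le(\sqrt\phi\,|\xi_0|+|\xi|)^2\le(1+\phi)(\xi_0^2+|\xi|^2).$$
Apply Lemma 1(b) with the weights $p_j/(1+\phi)$. $\square$

*The functions.* Put $b=\lfloor m/3\rfloor$, $d=\lfloor1/(2400\eta)\rfloor$, $q=2^d$ and $\beta=1/(24d)\ge100\eta$. Take $c_0$ small enough that $d\ge8$.

Number the leaves of the complete binary tree of depth $d$ by $1,\dots,q$ from left to right. Attach orthonormal vectors $e_u\in\mathbb R^{2q-1}$ to its nodes, with $e_0$ at the root. For a leaf $j$, let $a^j=e_0+\beta\sum_ue_u$, where the sum runs over the $d$ non-root nodes on the path to $j$. Then $|a^j|^2=1+\beta/24$.

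Choose $K\ge2^{b(d/2-1)}$ words in $\{1,\dots,q\}^b$, any two of which differ in at least $b/2$ positions. A greedy choice works, since each word excludes at most $2^bq^{b/2}$ words. The decision $x$ lies in the simplex $\Delta$ of probability vectors on the chosen words. Let $\pi_j^l(x)$ be the total weight of the words whose $l$-th letter is $j$.

Write $y=(y^1,\dots,y^b)$ with $y^l\in\mathbb R^{2q-1}$. Choose $\zeta\in(0,1/(2K)]$ with $4q\zeta\le\eta$, and put
$$M=\zeta^{-2},\qquad r=\Big(\frac{b(1+\beta/24)}{(1-\eta)\epsilon}\Big)^{1/2},\qquad r'=\frac r{1-2q\zeta}.$$
For $1\le l\le b$ and $\sigma\in\{-1,0,1\}$, define
$$f_{l,\sigma}(x,y)=\sum_{j=1}^qM^{\sigma j}\pi_j^l(x)\,(r-a^j\cdot y^l).$$
The remaining $m-3b$ functions equal $1$.

*Vertices have low risk.* At a vertex of $\Delta$, the failure set is a union of $b$ half-spaces of the form $\{a^j\cdot y^l>r\}$. Chebyshev's inequality gives $R\le b(1+\beta/24)/r^2=(1-\eta)\epsilon$.

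*Points with all coordinates at most $1/2$ violate (2).* Such a point gives weight at least $1/(2K)$ to two different words. Call a leaf $j$ *heavy* in block $l$ if $\pi_j^l\ge\zeta$. Then at least $b/2$ blocks have two or more heavy leaves.

Consider such a block. Let $j_-<j_+$ be its first and last heavy leaves. Let $u_-$ and $u_+$ be the left and right children of their lowest common ancestor, and put
$$z_{-1}=e_0-\tfrac12e_{u_+},\qquad z_1=e_0-\tfrac12e_{u_-},\qquad z_0=(1-\beta/2)e_0+\tfrac12(e_{u_-}+e_{u_+}).$$
All products $a^j\cdot z_\sigma$ are non-negative. They equal one in the following ranges: $j\le j_-$ for $\sigma=-1$; $j\ge j_+$ for $\sigma=1$; and $j_-\le j\le j_+$ for $\sigma=0$.

The leaves outside the range carry at most a fraction $q\zeta$ of the total weight $\sum_jM^{\sigma j}\pi_j^l$. For $\sigma=0$ this holds because they are not heavy. For $\sigma=\pm1$ the fraction is at most $1/(M\zeta)=\zeta$. Since $(1-q\zeta)r'>r$, the point with $r'z_\sigma$ in block $l$ and zeros elsewhere is a failure point.

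The Gram matrix of the three vectors $z_\sigma$ has non-negative entries. Its row sums are $3-\beta/2$, $3-\beta/2$ and $3-2\beta+\beta^2/4$. Thus $\sum_\sigma z_\sigma z_\sigma^\top\preceq(3-\beta/2)I$.

Give each of the three failure points the weight $1/(r'^2(3-\beta/2))$. In every block without two heavy leaves, give the failure point $r'e_0$ the weight $1/r'^2$. The blocks are orthogonal, so the matrix condition of Lemma 4 holds. The total weight satisfies
$$\phi\ge\frac{b(1+\beta/12)}{r'^2}\ge(1-\eta)^2(1+\beta/25)\epsilon\ge(1-\eta)^2(1+4\eta)\epsilon>\frac\epsilon{1-\eta}\ge\frac\epsilon{1-\epsilon}.$$
Hence $R>\epsilon$.

*The adversary.* For a word $w$, let $\Psi_w=\{x\in\Delta:x_{w'}\le1/2\ \forall w'\ne w\}$. This polytope contains the vertex $w$. On $\Psi_w$ the algorithm must therefore output a point satisfying (2), and such a point has $x_w>1/2$.

Given a test, let $C\subseteq\Delta$ be the convex set of points that satisfy its robust constraints. If $C$ contains a point with all coordinates at most $1/2$, return that point. This answer is valid for every $\Psi_w$.

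Otherwise $C$ is covered by the disjoint relatively open sets $\{x\in\Delta:x_w>1/2\}$. Being connected, it lies in one of them, say that of $w_0$. By Lemma 2 we can return blocking scenarios for $\{x\in\Delta:x_{w_0}\le1/2\}$. This answer is valid for every $w\ne w_0$.

After $K-2$ tests, two words remain consistent with all answers, and no output is correct for both. So at least $K-1\ge2^{bd/4}$ tests are needed. Finally, $b\ge m/5$ and $d\ge1/(4800\eta)$. $\square$

#### B.3 Proof of Theorem 6

Put $d=\lfloor\sqrt{(1-\epsilon)/\eta}/40\rfloor$, $q=2^d$, $\theta=1/(80d^2)$ and $\lambda=1/(2\sqrt d)$. We use the standard dyadic encoding of the order on the leaves of the binary tree of depth $d$.

*The functions.* Attach unit vectors $e_u\in\mathbb R^{k-1}$ to the non-root nodes, with $|e_u\cdot e_{u'}|\le1/(10d^2)$ for $u\ne u'$. Normalized random sign vectors, Hoeffding's inequality and a union bound show that $k=O(d^5)$ suffices.

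Let $w^l$ be the sum of the $e_u$ along the path to leaf $l$. For $1\le t<q$, let $z^t$ be the sum of the $e_u$ over at most $d$ nodes whose subtrees partition the leaves $1,\dots,t$. Then
$$\big|w^l\cdot z^t-\mathbf 1[l\le t]\big|\le\tfrac1{10},\qquad|w^l|^2\le2d,\qquad|z^t|^2\le2d.\tag{7}$$
Put $a^l=(1,(\theta/\lambda)w^l)$, so that $|a^l|^2\le1+\theta/10$. Let
$$r=\Big((1+\theta/5)\frac{1-\epsilon}\epsilon\Big)^{1/2},\qquad r_\pm=r(1\pm\theta/100),\qquad H=\frac{200q}{r\theta}.$$
Thus $H(r-r_\pm)=\mp2q$.

Take $\Psi=[1,q-1]$ and $c=0$. For a hidden index $j\in\{1,\dots,q-1\}$, put $b_j=j$ and $b_l=l-\frac12$ for $l\ne j$. Define
$$f_1=x+\max_{l}\min\{-l,\,H(r-a^l\cdot y)\},\qquad f_2=-x+\psi_j(y),$$
where $\psi_j(y)=\max_{l}\min\{b_l,\,H(r-a^l\cdot y)\}$ and $l$ runs over $1,\dots,q$. These functions are affine in $x$ and quasi-convex in $y$. Assumption 2 holds with $\log(\Lambda D)=O(d)$.

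*The point $x=j$ has low risk.* At $x=j$, both functions are non-negative whenever $a^j\cdot y\le r_-$. Cantelli's inequality gives $R(j)\le\phi/(1+\phi)$, where
$$\phi=\frac{|a^j|^2}{r_-^2}\le\Big(1-\frac\theta{20}\Big)\frac\epsilon{1-\epsilon}.$$
It follows that $R(j)\le(1-(1-\epsilon)\theta/20)\epsilon\le(1-\eta)\epsilon$. So the algorithm must output a point.

*The output must lie within $\gamma$ of $j$.* Let $|x-j|>\gamma$, and put $t=\lfloor x+\gamma\rfloor$. Then $x+\gamma-l<0$ for $l>t$, and $b_l-x+\gamma<0$ for $l\le t$. Define
$$y_1=(1-0.9\theta,\ \lambda z^t),\qquad y_2=(1+0.1\theta,\ -\lambda z^t).$$
By (7), $a^l\cdot y_1\ge1$ for $l\le t$, and $a^l\cdot y_2\ge1$ for $l>t$. Hence $f_i(x,r_+y_i)<-\gamma$ for $i=1,2$.

Since $\lambda^2|z^t|^2\le1/2$, the Gram matrix of $y_1,y_2$ has non-negative entries. Its row sums are at most $(1+0.1\theta)(2-0.8\theta)\le2-0.6\theta$. Give each point $r_+y_i$ the weight $1/(r_+^2(2-0.6\theta))$. The total weight is at least $(1+0.3\theta)/r_+^2>\epsilon/(1-\epsilon)$. By Lemma 4, applied to the functions $f_i+\gamma$, the point $x$ is not a valid output.

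*The adversary.* Define $\psi$ like $\psi_j$, but with $b_l=l-\frac12$ for all $l$. Then $\psi_j\ge\psi$. If $\psi_j(y)>\psi(y)$, the $j$-th term has increased and attains the maximum, which forces $j-\frac12\le\psi(y)<j$. For each $y$, this happens for at most one $j$.

Answer every oracle call as if $f_2=-x+\psi(y)$. A value at $y$ is correct for every $j$ with $\psi_j(y)=\psi(y)$. So is a returned minimizer $y$, because $\psi_j\ge\psi$. The super-gradients, $f_1$ and $\Psi$ do not depend on $j$.

Each call therefore excludes at most one index. No output lies within $\gamma$ of two indices, so at least $q-2=2^{\Omega(1/\sqrt\eta)}$ calls are needed. $\square$
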